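# An Exponential Penalty Method for Strongly Convex Programs with Few Active Constraints or General Cone Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of function evaluations needed to solve a program with $m$ constraints whose Lagrangian is smooth and strongly convex, with condition number $\kappa$, on a known bounded set of multipliers containing an optimal one. An evaluation returns the function values, their derivatives in one direction, and one gradient of the Lagrangian. If at most $s$ inequality constraints are active at the solution, a randomized exponential penalty method needs $s+\sqrt\kappa+(s^2\kappa)^{1/3}$ evaluations, up to logarithmic factors. The number $m$, the accuracy and the size of the constraint gradients enter only through the logarithms. Deterministic methods can need order $m/\log m$ evaluations even when $\kappa=1$ and some multiplier has a single nonzero component. A deterministic version of the method handles constraints given by an arbitrary closed convex cone in $R^m$ with $m+\sqrt\kappa$ evaluations, again up to logarithmic factors. Only evaluations are counted, and the arithmetic of the randomized method is exponential in $s$.

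## I. Introduction

Kort and Bertsekas [1] proposed their multiplier method with two practical aims. One was to avoid the ill-conditioning of ordinary penalty methods. The other was to treat inequalities without first finding out which of them are active. They measured success by the total number of function evaluations. This raises a question: how many more evaluations does a problem cost because its few active constraints are hidden among many inactive ones?

Consider the problem

$$\text{minimize } f_0(x)\quad\text{subject to } f(x)\in -C, \tag{1}$$

where $f_0:R^n\to R$ and $f:R^n\to R^m$ are differentiable and $C$ is a closed convex cone. Ordinary inequalities correspond to $C=R^m_+$. Write $\ell_u(x)=f_0(x)+\langle u,f(x)\rangle$ for the Lagrangian. An *evaluation* at $(x,v,u)$ returns

- the values $f_0(x)$ and $f(x)$,
- their derivatives at $x$ in the direction $v$, and
- the gradient $\nabla\ell_u(x)$.

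With automatic differentiation this costs a fixed multiple of the work of computing the values. The full Jacobian takes about $m$ evaluations.

Without constraints, order $\sqrt\kappa$ evaluations suffice to halve the error [2]. Zhang and Lan [3] reach this order for inequality constrained problems, but use a full Jacobian at each step. Xu [4] combines a multiplier method with cutting planes and obtains $m\sqrt\kappa$, up to logarithms. Fomin and Gasnikov [5] study saddle problems with a low dimensional concave block and show that accurate inner minimizations can be avoided. For bilinear games, Karmarkar, O'Carroll and Sidford [6] obtain a count that is logarithmic in $m$ but grows as the power $2/3$ of the gradient size divided by the accuracy. This matches the deterministic lower bound of [7]. Clarkson's sampling method [8] is logarithmic in $m$, but it needs every subproblem to be determined by few constraints. Sketching methods [9] exploit sparse solutions under restricted eigenvalue conditions.

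We prove three results. The upper bounds assume that $\ell_u$ is smooth and strongly convex for all $u$ in a known compact convex set that contains a multiplier.

1. Suppose a list of $e^N$ vectors is known to include a nearly optimal multiplier. Then a randomized method needs $N+\sqrt\kappa+(N^2\kappa)^{1/3}$ evaluations, up to logarithms (Theorem 1). With at most $s$ active inequalities, $N$ is $s$ times a logarithm. For $s\le\kappa^{1/4}$ the count is therefore that of unconstrained minimization, up to logarithms. No linear independence, strict complementarity or lower bound on the slacks is needed.
2. For every cone $C$, a deterministic method needs $m+\sqrt\kappa$ evaluations, up to logarithms (Theorem 2). The cone need not be polyhedral or a product of smaller cones, so convex semidefinite constraints are included.
3. Randomization cannot be removed from the first result. On a class of quadratic programs it reduces the count from at least order $m/\log m$ to $O(\log^2m)$ (Theorem 3).

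The method uses the exponential penalty of [1], with weights attached to candidate multiplier vectors in place of individual constraints. For each candidate it predicts the gradient of the Lagrangian, and it lowers the weight of candidates whose gradients it predicts badly. A good multiplier loses little in this way, while every failed step lowers the penalty function by a definite amount.

Several ingredients come from earlier work. The acceleration is Nesterov's [2]. The predictions are corrected by Broyden's update [10], using tangent and adjoint information as in [11]. Learning a matrix from failed steps, and controlling movement on all dyadic time scales, are ideas of [6]. Subtracting squared prediction errors from exponential weights is known in online learning [12]. The exponential penalty integrated over a convex body is the function studied in [13], and our random screening is that of [14].

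Section II describes the algorithm and proves its basic inequality. Sections III and IV apply it to few active constraints and to general cones. Section V gives the lower bound.

## II. The Basic Algorithm

Let $Y\subset R^m$ be a known nonempty compact convex set. We assume throughout:

**(A)** For every $u\in Y$, the function $\ell_u$ is $\sigma$-strongly convex and has an $L$-Lipschitz gradient on $R^n$. The constants $L\ge\sigma>0$ are known, and $\kappa=L/\sigma$.

Define

$$F(x)=\max_{u\in Y}\ell_u(x),\qquad \psi(u)=\min_x\ell_u(x).$$

Let $x^*$ minimize $F$ and put $f^*=F(x^*)$. By the minimax theorem, $f^*=\max_Y\psi$. If $Y$ lies in the dual cone $C^*$ and contains a Lagrange multiplier of (1), then $x^*$ and $f^*$ are the solution and the optimal value of (1).

We are given a starting point $x^{\rm init}$, a number $B\ge F(x^{\rm init})-\min_Y\psi$, and an accuracy $0<\delta\le B/2$. Since $\psi(u)\ge\ell_u(x)-|\nabla\ell_u(x)|^2/2\sigma$, bounds on the values and gradients at $x^{\rm init}$ provide such a $B$. Set

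$$\Lambda=\lceil\log_2(5B/\delta)\rceil .$$

### Phases

The method runs one *phase* for each $\Delta=B,B/2,B/4,\dots$ exceeding $\delta/5$. There are at most $\Lambda$ phases. A phase starts from a point $x_0$ and a set $U_0\subset Y$ such that

$$\ell_u(x_0)\le f^*+\Delta\ \text{ for all }u\in U_0,\qquad \psi(u^*)\ge f^*-\Delta/100\ \text{ for some }u^*\in U_0. \tag{2}$$

Its task is to replace $\Delta$ by $\Delta/2$ in the first inequality. It may delete candidates other than $u^*$.

Strong convexity at the midpoint of $x$ and $x^*$, together with $\ell_u(x^*)\le f^*$, gives

$$\sigma|x-x^*|^2\le4(\ell_u(x)-f^*)+8(f^*-\psi(u))\qquad(u\in Y). \tag{3}$$

Let $H\ge2$ be the least integer for which

$$Q=\lceil7H\sqrt\kappa\,\rceil,\qquad K=60Q$$

satisfy $K<2^{H-1}$. Then $K=O(\sqrt\kappa\log2\kappa)$. Within a phase we rescale the variables and the function values so that $\sigma=\Delta=1/Q$. By (2) and (3),

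$$\tau:=L/Q=\kappa/Q^2\le\frac1{49H^2},\qquad |x_0-x^*|^2\le\frac92 . \tag{4}$$

Adding a constant to $f_0$ will not affect the iterates, so in the analysis of a phase we take $f^*=0$.

### The multiplier iteration

Let $\mu$ be a nonzero measure of mass at most one on a compact set of candidates in $Y$. Fix positive parameters $\varepsilon,\nu,\rho$, and put $T=\lceil K\rho^2\rceil$. For a continuous *score function* $\theta(u)$ define

$$\Phi(\theta)=\varepsilon\log\int e^{\theta/\varepsilon}d\mu,\qquad dp_\theta=e^{(\theta-\Phi(\theta))/\varepsilon}d\mu .$$

The functional $\Phi$ is convex and monotone, and $\Phi(\theta+c)=\Phi(\theta)+c$ for constant $c$. Write $E_q$ for expectation under $q$, and $\mathrm{KL}(q|p)=E_q\log(dq/dp)$. For $p=p_\theta$ and $q=p_{\theta'}$ the definitions give

$$\Phi(\theta')-\Phi(\theta)=E_q(\theta'-\theta)-\varepsilon\,\mathrm{KL}(q|p). \tag{5}$$

We shall also use the entropy inequality, a consequence of Jensen's inequality:

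$$E_q\phi\le \mathrm{KL}(q|p)+\log E_pe^{\phi}. \tag{6}$$

The inner iteration works at a fixed point $y$. It holds a known affine prediction $M(u)$ of the affine function $g(u)=\nabla\ell_u(y)$. A *probe* along a unit vector $v$ uses one evaluation to compute

$$\chi(u)=\langle g(u)-M(u),v\rangle$$

for all $u$. It then replaces $M$ by $M+\chi v$ and $\theta$ by $\theta-\chi^2$. Let $P$ denote the orthogonal projection on the span of the directions probed so far at $y$.

**Algorithm 1.** The data are $y$, a score function $\bar\theta$, an affine function $\xi(u)$ and a prediction $M$.

*Step 1:* Set $\theta=\bar\theta$, $t=0$ and $P=0$.

*Step 2:* For $\alpha>0$ let $d$ minimize

$$\Phi\big(\theta+\alpha(\xi+\langle M,d\rangle)\big)+\tfrac\alpha2|d|^2 .$$

Put $\theta'=\theta+\alpha(\xi+\langle M,d\rangle)$ and $q=p_{\theta'}$. Take $\alpha=\min\{1/T,1-t\}$ if this gives $\mathrm{KL}(q|p_\theta)\le\nu$. Otherwise take a smaller $\alpha$ with $\mathrm{KL}(q|p_\theta)=\nu$, and call the trial *short*.

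*Step 3:* Compute $r=E_q(g-M)$ by one evaluation with the multiplier $E_qu$. If $|r|\le\rho$, *accept* the trial: replace $\theta$ by $\theta'$ and $t$ by $t+\alpha$. Otherwise *reject* it. In both cases, if $r\ne0$, probe along $r/|r|$. If $t<1$, return to Step 2.

*Step 4:* Index the accepted trials by $i$, and let $P_i$ be the projection in force when $d_i$ was computed. Set

$$d=\sum\alpha_id_i,\qquad q=\sum\alpha_iq_i,\qquad w=\sum\alpha_i(I-P_i)d_i .$$

If $(I-P)w\neq0$, probe in that direction. Return $d$, the vector $E_qg=\sum\alpha_iE_{q_i}g$, and the sum $h(u)$ of $\chi(u)^2$ over all probes.

Step 2 is an exponential multiplier iteration for a linear model, and it needs no evaluations. Its optimality condition is $d=-E_qM$. Hence $d$ is bounded and continuous in $\alpha$, and $\mathrm{KL}(q|p_\theta)\to0$ as $\alpha\to0$. The required $\alpha$ therefore exists.

In each application we shall choose the parameters so that the following holds:

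**(R)** The probe after a rejected trial lowers $\Phi(\theta)$ by at least $\varepsilon\nu$.

**Proposition 1:** Assume (R). Algorithm 1 terminates. If $\omega$ of its trials are short or rejected, it uses at most $2(T+\omega)+1$ evaluations, and

$$\Phi\big(\bar\theta+\xi+\langle g,d\rangle-2h\big)+\tfrac12|d|^2+\tfrac18|E_qg|^2\le\Phi(\bar\theta)+E_q\xi+\frac{\rho^2}{4T}-\varepsilon\nu\omega. \tag{7}$$

*Proof:* Let $a(u)$ be the initial value of $g(u)-M(u)$. By induction, $g-M=(I-P)a$ at all times, so each probed direction is orthogonal to the earlier ones. The probes made up to any moment subtract $|Pa|^2$ from $\theta$ in total. In particular $h=|Pa|^2$ at the end.

By (5), an accepted trial changes $\Phi(\theta)$ by

$$\alpha_i\big(E_{q_i}\xi-|d_i|^2\big)-\varepsilon\,\mathrm{KL}(q_i|p_\theta).$$

No probe raises $\Phi(\theta)$. Put $\Gamma=\sum\alpha_i|d_i|^2$. With (R) we obtain, after any number of trials,

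$$\Phi(\theta)\le\Phi(\bar\theta)+\sum\alpha_iE_{q_i}\xi-\Gamma-\varepsilon\nu\omega. \tag{8}$$

The functions $M$ are uniformly bounded and $\sum\alpha_i\le1$, so $\theta$ stays bounded below. Thus $\omega$ is finite. There are at most $T$ other trials, which gives termination and the count.

The final score function is $\bar\theta+\xi+\langle g,d\rangle-\langle a,w\rangle-h$. At the end $Pw=w$, and $|w|^2\le\Gamma$ by convexity. Hence

$$\langle a,w\rangle=\langle Pa,w\rangle\le h+\Gamma/4 .$$

By (8), the first term of (7) is therefore at most $\Phi(\bar\theta)+E_q\xi-\frac34\Gamma-\varepsilon\nu\omega$.

Next, $|d|^2\le\Gamma$ and $E_qg=-d+\sum\alpha_ir_i$. The $r_i$ are mutually orthogonal, $|r_i|\le\rho$, and $\sum\alpha_i^2\le1/T$. Therefore $|E_qg|^2\le2\Gamma+2\rho^2/T$. Adding the three estimates proves (7). Q.E.D.

### The outer iteration

For $k\ge1$ let $\pi(k)$ be $k$ with its lowest nonzero binary digit set to zero. The *chain* of $k$ is $\{k,\pi(k),\pi(\pi(k)),\dots,0\}$. Among the integers up to $K$, each chain has at most $H$ members, and each integer has at most $H$ preimages under $\pi$.

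Put $\gamma=1/(2H)$. At stage $k$, a bar over a quantity $Z$ denotes

$$\bar Z=(1-\gamma)Z_{k-1}+\gamma Z_{\pi(k)} .$$

Mixing in this older iterate is what controls the change of the gradients over long intervals. Finally, let

$$\beta_u(x,y)=\ell_u(x)-\ell_u(y)-\langle\nabla\ell_u(y),x-y\rangle .$$

For $u\in Y$ we have $|\nabla\ell_u(x)-\nabla\ell_u(y)|^2\le2L\beta_u(x,y)$ by [2, Th. 2.1.5].

**Algorithm 2** (one phase). The data are $x_0$, a measure $\mu$ on $U_0$, and an affine prediction $b_0(u)$ of $\nabla\ell_u(x_0)$.

*Step 1:* Set $A_0=Q$, $y_0=z_0=x_0$, $d_0=0$ and $c_0=0$. For every $k\geq0$ we write

$$V_k(u)=A_k\ell_u(x_k),\qquad\theta_k=V_k+c_k .$$

Perform Steps 2 to 4 for $k=1,\dots,K$, and return $x_K$.

*Step 2:* Set $A_k=\bar A+1$ and $y_k=(\overline{Ax}+\bar z)/A_k$. Compute, with one evaluation,

$$D_k(u)=4L\beta_u(x_{\pi(k)},y_k)+2\tau^2|d_{\pi(k)}|^2,\qquad W_k=H\sum_{j=1}^kD_j,$$

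$$\xi_k(u)=A_k\ell_u(y_k)-\bar V(u)+6HD_k(u).$$

*Step 3:* Choose $U_k\subset U_{k-1}$ by a rule given below, and restrict $\mu$ to $U_k$ without renormalizing. Call the resulting functional $\Phi_k$. Set $b_k=0$ and run Algorithm 1 with $y_k$, $\bar\theta$, $\xi_k$ and $M=\sum b_j$, the sum being over the chain of $k$. Divide each correction $\chi v$ equally among these $b_j$. Denote the results by $d_k$, $G_k=E_qg$, $h_k$ and $\omega_k$.

*Step 4:* Set

$$x_k=y_k+d_k/A_k,\qquad z_k=\bar z-G_k/4,\qquad c_k=\bar c+6HD_k-2h_k ,$$

and evaluate the functions at $x_k$.

We need a fact about the recursion. If $Z_k\le\bar Z+S_k$ at each stage, then

$$Z_k\le Z_0+\sum_{j=1}^kw_{jk}S_j,\qquad \tfrac12\le w_{jk}\le1, \tag{9}$$

with equality if every step is an equality. To see this, let a walk start at $k$ and move from $i$ to $\pi(i)$ with probability $\gamma$, and to $i-1$ otherwise. Then $w_{jk}$ is the probability of visiting $j$. The walk misses $j$ only by jumping from some $i$ with $\pi(i)<j<i$. Intervals $(\pi(i),i]$ of equal length are disjoint, so there are at most $H$ such $i$. The probability of missing $j$ is thus at most $\gamma H=1/2$.

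In particular,

$$Q\le A_k\le61Q,\qquad A_K\ge31Q. \tag{10}$$

The next proposition shows that the terms $6HD_k$ compensate every candidate for the probes, apart from its initial prediction error. Put $E_0(u)=H|\nabla\ell_u(x_0)-b_0(u)|^2$, with the initial $b_0$.

**Proposition 2:** For $u\in U_k$ we have $|g(u)-M(u)|^2\le E_0(u)+W_k(u)$ throughout stage $k$. At the end of that stage,

$$\theta_k(u)\ge A_k\ell_u(x_k)+W_k(u)-2E_0(u). \tag{11}$$

*Proof:* Fix $u$. Let $a_0=\nabla\ell_u(y_0)$ and $a_j=\nabla\ell_u(y_j)-\nabla\ell_u(y_{\pi(j)})$. The gradients at $x_i$ and $y_i$ differ by at most $L|d_i|/A_i\le\tau|d_i|$. Inserting the gradient at $x_{\pi(j)}$ shows that $|a_j|^2\le D_j(u)$.

Consider the quantity $\sum_{j\le k}|a_j-b_j(u)|^2$. Initially it equals $E_0/H$, and opening stage $j$ adds at most $D_j$. The error $g-M$ is the sum of $a_j-b_j$ over the current chain. If that chain has $l$ members, a probe changes the quantity by

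$$-2\chi^2/l+\chi^2/l\le-\chi^2/H .$$

Thus the quantity never exceeds $(E_0+W_k)/H$, and the Cauchy–Schwarz inequality gives the first claim. Since the quantity is nonnegative, we also have $\sum_{j\le k}h_j\le E_0+W_k$. By (9),

$$c_k\ge3W_k-2(E_0+W_k),$$

which is (11). Q.E.D.

**Proposition 3:** Assume (2). Suppose that stages $1,\dots,k$ have been run with nonzero measures and that (R) holds in each. Then

$$\Phi_k(\theta_k)+2|z_k-x^*|^2+\frac1{16}\sum_{j=1}^k|d_j|^2+\frac{\varepsilon\nu}2\sum_{j=1}^k\omega_j\le11 . \tag{12}$$

*Proof:* Write $g(u)=\nabla\ell_u(y_k)$. Expand the two terms of $\bar V$ about $y_k$ and use $\bar Ay_k-\overline{Ax}=\bar z-y_k$. This gives

$$A_k\ell_u(y_k)-\bar V(u)\le\ell_u(y_k)+\langle g(u),\bar z-y_k\rangle-\gamma Q\beta_u(x_{\pi(k)},y_k).$$

By convexity, $\ell_u(y_k)+\langle g(u),x^*-y_k\rangle\le\ell_u(x^*)\le0$. By (4), $24HL\le\gamma Q$. Hence, for every $u\in Y$,

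$$\xi_k(u)\le\langle g(u),\bar z-x^*\rangle+12H\tau^2|d_{\pi(k)}|^2. \tag{13}$$

Smoothness and Step 4 give

$$\theta_k\le\bar\theta+\xi_k+\langle g,d_k\rangle-2h_k+\tfrac\tau2|d_k|^2,$$

$$2|z_k-x^*|^2=2|\bar z-x^*|^2-\langle G_k,\bar z-x^*\rangle+\tfrac18|G_k|^2 .$$

Put $\Pi_k=\Phi_k(\theta_k)+2|z_k-x^*|^2$. Restricting $\mu$ cannot raise $\Phi$, so convexity gives $\Phi_k(\bar\theta)+2|\bar z-x^*|^2\le\bar\Pi$. Combining these relations with (7) and (13), we get

$$\Pi_k\le\bar\Pi-\tfrac14|d_k|^2+12H\tau^2|d_{\pi(k)}|^2+\frac{\rho^2}{4T}-\varepsilon\nu\omega_k .$$

Now apply (9). The total coefficient of each $|d_j|^2$ with $j\geq1$ is at most $-\frac18+12H^2\tau^2\le-\frac1{16}$. Also $\Pi_0\le1+9$ by (2) and (4), and $K\rho^2/(4T)\le1/4$. Q.E.D.

In both applications we shall show that $\Phi_K(\theta_K)\ge-3$. Then (12) gives $\sum\omega_j\le28/(\varepsilon\nu)$, and Algorithm 2 uses

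$$O\Big(K+K^2\rho^2+\frac1{\varepsilon\nu}\Big) \tag{14}$$

evaluations.

To verify (R) we use the following observation. The probe after a rejected trial has $E_q\chi=|r|>\rho$, where $\mathrm{KL}(q|p)\le\nu$ and $p=p_\theta$. If (R) fails, then $E_pe^{-\chi^2/\varepsilon}>e^{-\nu}$. Since $1-e^{-t}\ge(1-1/e)\min\{1,t\}$ for $t\ge0$, this implies

$$E_p\phi<\frac{e\nu}{e-1},\qquad\text{where }\phi=\min\{1,\chi^2/\varepsilon\}. \tag{15}$$

It is therefore enough to show that (15) forces $E_q|\chi|\le\rho$.

## III. Problems with Few Active Constraints

**Theorem 1:** Assume (A). Let $U\subset Y$ be a known finite set containing some $u^*$ with $\psi(u^*)\ge f^*-\delta/500$. Let $0<\eta<1$ and $N=\log(2|U|\Lambda/\eta)$. There is a randomized method which, with probability at least $1-\eta$, finds $x$ with $\sigma|x-x^*|^2\le\delta$ in

$$O\Big(\Lambda\big[N+K+(NK)^{2/3}\big]\Big)$$

evaluations, where $K=O(\sqrt\kappa\log2\kappa)$.

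*Proof:* Each phase receives the last point and the surviving candidates of the preceding phase. The first receives $x^{\rm init}$ and $U$.

*Screening.* Draw $J=\lceil32N\rceil$ independent standard Gaussian vectors $v_i$. With $J$ evaluations compute

$$\frac1J\sum_i\langle\nabla\ell_u(x_0),v_i\rangle^2$$

for every candidate. Let $U_0$ consist of those for which this average is at most $4\tau$.

A mean of $J$ squared independent standard Gaussians lies outside $[1/2,3/2]$ with probability at most $2e^{-J/32}$ [15, Ex. 2.11]. So, with probability at least $1-\eta$, each average in each phase lies between $1/2$ and $3/2$ times $|\nabla\ell_u(x_0)|^2$. We work on this event. Since

$$|\nabla\ell_{u^*}(x_0)|^2\le2L\big(\ell_{u^*}(x_0)-\psi(u^*)\big)\le2.02\,\tau,$$

the candidate $u^*$ is retained and (2) holds. Every retained $u$ has $|\nabla\ell_u(x_0)|^2\le8\tau$. We take $b_0=0$, so that $E_0\le1/2$ on $U_0$.

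*Parameters.* Give each candidate mass $1/|U|$, and set

$$N'=\max\{N,\sqrt K\},\qquad\varepsilon=1/N',\qquad\nu=(N'/K^2)^{1/3},\qquad\rho=22\nu .$$

Then $\varepsilon\le\nu$. The deletion rule is

$$U_k=\{u\in U_{k-1}:W_k(u)\le17\}.$$

*Condition (R).* By Proposition 2, every probe has $|\chi|\le5$ on $U_k$. Hence $|\chi|\le\sqrt{\varepsilon\phi}+5\phi$. If (15) holds, then (6) and $e^\phi\le1+(e-1)\phi$ give $E_q\phi\le(1+e)\nu\le4\nu$. Therefore

$$E_q|\chi|\le2\sqrt{\varepsilon\nu}+20\nu\le\rho .$$

*Survival of $u^*$.* Suppose that $u^*\in U_j$. For each $u\in U_j$ we have $\Phi_j(\theta_j)\ge\theta_j(u)-1$. Thus (11) gives

$$\Phi_j(\theta_j)\ge A_j\ell_u(x_j)+W_j(u)-2 . \tag{16}$$

By (2) and (10), $A_j\ell_{u^*}(x_j)\ge A_j\psi(u^*)\ge-1$. It follows from (12) and (16) that

$$\Phi_j(\theta_j)\ge-3,\quad V_j(u^*)\le13,\quad W_j(u^*)\le14,\quad|z_j-x^*|^2\le7,\quad|d_j|^2\le224 .$$

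Assume these bounds for all $j<k$, and put $g=\nabla\ell_{u^*}(y_k)$. Then

$$\langle g,\bar z-x^*\rangle\le\frac{A_k|g|^2}{2L}+\frac{L|\bar z-x^*|^2}{2A_k}\le A_k\big(\ell_{u^*}(y_k)-\psi(u^*)\big)+\tfrac72\tau .$$

Inequality (13) depends only on Step 2, so it is available before any deletion at stage $k$. With the definition of $\xi_k$ it yields

$$6HD_k(u^*)\le13+1+\tfrac72\tau+12H\tau^2\cdot224<15 .$$

Hence $W_k(u^*)<17$ and $u^*\in U_k$. By induction, $u^*$ survives the phase.

*Conclusion.* By (10), (12) and (16), every $u\in U_K$ satisfies $\ell_u(x_K)\le13/(31Q)<\Delta/2$. So the phase achieves its task. After the last phase, in the original units, $\ell_{u^*}(x)\le f^*+\delta/5$. Inequality (3) then gives $\sigma|x-x^*|^2\le\delta$.

Both $K^2\rho^2$ and $1/(\varepsilon\nu)$ are of order $(N'K)^{2/3}$, which is at most $(NK)^{2/3}+K$. Adding the screening cost to (14) proves the bound. Q.E.D.

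**Corollary:** Let $C=R^m_+$ and $Y=\{u\ge0:\sum u_i\le R\}$, and assume (A). Suppose that $Y$ contains a Lagrange multiplier $\lambda^*$ of (1) with at most $s$ nonzero components, where $1\le s\le m$ is known. Then Theorem 1 applies with

$$N=O\big(s\log(mB/\delta)+\log(1/\eta)\big).$$

By complementary slackness, every multiplier has at most $s$ nonzero components when at most $s$ constraints are active at $x^*$.

*Proof:* Put $t=\delta/(500B)$. Let $U$ consist of the vectors of $Y$ with at most $s$ nonzero components, all of them multiples of $tR/s$. Then $|U|\le(m(1+s/t))^s$.

Round each component of $(1-t)\lambda^*$ up to such a multiple. The result has the form $u^*=(1-t)\lambda^*+tu'$ with $u'\in Y$, so it belongs to $U$. Concavity of $\psi$ gives $\psi(u^*)\ge f^*-tB$. Q.E.D.

## IV. Extension to General Cones

We now let all of $Y$ be the set of candidates. The weights then form a log-concave measure, under which a large mean prediction error cannot come from a set of small weight alone. This removes the mixed term from the bound.

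**Theorem 2:** Assume (A), with $Y\subset R^m$ any known compact convex set. There is a deterministic method which finds $x$ with $F(x)\le f^*+\delta/5$ and $\sigma|x-x^*|^2\le\delta$ in

$$O\big(\Lambda\,[\,m\Lambda+\sqrt\kappa\log2\kappa\,]\big)$$

evaluations.

*Proof:* Let $\mu$ be the uniform probability measure on $Y$ in its affine hull. Take $U_k=Y$ for all $k$, and let $u^*$ maximize $\psi$ on $Y$. At the start of each phase compute $b_0(u)=\nabla\ell_u(x_0)$ with $m+1$ evaluations, so that $E_0=0$. Set

$$t=\frac\delta{500B},\qquad\frac1\varepsilon=\max\{m\log(1/t),K\},\qquad\nu=\frac1{20},\qquad\rho=2\sqrt\varepsilon .$$

*Condition (R).* The functions $V_k$, $D_k$, $\xi_k$, $M$ and $\chi$ are affine in $u$. Every score function is therefore an affine function minus a nonnegative combination of squares of affine functions. Hence $p=p_\theta$ is log-concave, and so is the law of $\chi$ under $p$.

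We use Borell's lemma [16]: if a log-concave probability measure gives mass $a>0$ to a symmetric convex set $S$, then for $\zeta\ge1$ the complement of $\zeta S$ has mass at most $a((1-a)/a)^{(\zeta+1)/2}$.

If (15) holds, then $p(|\chi|>\sqrt\varepsilon)\le1/10$. The lemma gives $p(|\chi|>\zeta\sqrt\varepsilon)\le3^{-\zeta-1}$ for $\zeta\geq1$, and so

$$E_pe^{|\chi|/\rho}\le e^{1/2}+\int_1^\infty\tfrac12e^{\zeta/2}\,3^{-\zeta-1}d\zeta<2 .$$

By (6), $E_q|\chi|/\rho\le\nu+\log2<1$. This proves (R).

*Progress of a phase.* Fix $u\in Y$. The set $(1-t)u+tY$ has measure at least $t^m\ge e^{-1/\varepsilon}$. Since $\psi\ge f^*-B$ on $Y$ and $tB\le\Delta/100$, the Lagrangian at $x_K$ is at least $(1-t)\ell_u(x_K)-\Delta/100$ on this set. By (10) and (11),

$$\Phi_K(\theta_K)\ge(1-t)A_K\ell_u(x_K)-2 .$$

Together with (12), this gives $\ell_u(x_K)\le13/(31(1-t)Q)<\Delta/2$ for every $u\in Y$. Taking $u=u^*$ gives $\Phi_K(\theta_K)\ge-2$, so (14) applies.

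Finally, $K^2\rho^2\le4K$ and $1/(\varepsilon\nu)=O(K+m\Lambda)$. Summing over the phases gives the count. The last phase gives $F(x)\le f^*+\delta/5$, and (3) gives the distance estimate. Q.E.D.

The bound on $F$ also controls feasibility in (1). Let $Y=\{u\in C^*:|u|\le R\}$, and suppose that (1) has a multiplier $\lambda^*$ with $|\lambda^*|\le R/2$. Testing $F(x)\le f^*+\delta$ with $u=0$, and with $u=\lambda^*+u'$ for $u'\in C^*$ and $|u'|\le R/2$, gives

$$f_0(x)\le f^*+\delta,\qquad \operatorname{dist}(f(x),-C)\le2\delta/R .$$

Theorem 2 extends to merely convex Lagrangians by regularization. Suppose $F$ has a minimizer within a known distance $D$ of $x^{\rm init}$. Add $\delta|x-x^{\rm init}|^2/(2D^2)$ to $f_0$, and take $B$ for the modified problem. The theorem then yields a $\delta$-minimizer of $F$ with $\kappa=1+LD^2/\delta$. The count is $m+\sqrt{LD^2/\delta}$, up to logarithmic factors.

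## V. Limits of Deterministic Methods

The screening step is the only random part of Theorem 1. We show that no deterministic procedure can replace it. The construction is a resisting oracle in the manner of [17] and [7], arranged so that one constraint alone determines the solution.

**Theorem 3:** Let $1\le k<m/\log_2(4m)$ and $n\ge3k+2$. For every deterministic method that makes at most $k$ evaluations, there is a problem

$$\text{minimize }\tfrac12|x|^2\quad\text{subject to }\mathbf 1-Ax\le0$$

on which the output is at distance at least $1/\sqrt2$ from the solution. The problem has a strictly feasible point and a Lagrange multiplier equal to a coordinate vector. With $Y=\{u\ge0:\sum u_i\le1\}$ and $x^{\rm init}=0$, one may take $\sigma=L=1$ and $B=37m^4$.

*Proof:* We may assume that exactly $k$ evaluations are made, at $(x_t,v_t,u_t)$ for $t=1,\dots,k$.

We first construct, as the queries arrive, increasing sets $Z_t\subset\{1,\dots,m\}$ and vectors $p_t\in R^m$ such that

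$$p_t\perp u_1,\dots,u_t,\qquad p_t=1\text{ outside }Z_t,\qquad\|p_t\|_\infty\le3m,\qquad|Z_t|<m. \tag{17}$$

Maintain a matrix $O$ whose $r\le t$ orthonormal columns span $u_1,\dots,u_t$, adding a column when needed. Let $O_Z$ consist of its rows indexed by $Z$, which is initially empty, and put

$$S=O_Z^TO_Z+I/(2m).$$

While some row $o_i$ with $i\notin Z$ has $o_i^TS^{-1}o_i>1$, add $i$ to $Z$. Each added index at least doubles $\det S$. Each added column multiplies $\det S$ by a Schur complement, which is at least $1/(2m)$. Since $\det S\le2^r$, we get $|Z|\le r\log_2(4m)<m$.

When the additions stop, $o_io_i^T\preceq S$ for every $i$. Summing over $i$ gives $I\preceq mS$, that is, $O_Z^TO_Z\succeq I/(2m)$. So there is a vector $\zeta$ supported on $Z$ with $O^T\zeta=-O^T\mathbf 1$ and $|\zeta|\le\sqrt2\,m$. Then $p_t=\mathbf 1+\zeta$ satisfies (17).

Put $\alpha_t=(2k)^{-1/2}$ for $t\le k$, and $\alpha_{k+1}=2^{-1/2}$. Set

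$$r_0=\mathbf 1,\qquad r_t=\Big(\sum_{j>t}\alpha_j^2\Big)p_t\quad(1\le t\le k),\qquad r_{k+1}=0 .$$

At query $t$, choose a unit vector $w_t\in R^n$ orthogonal to all $x_j$ and $v_j$ with $j\le t$, and to the earlier $w_j$. At the end choose a unit vector $w_{k+1}$ orthogonal to all of these and to the output. Define

$$A=\sum_{j=1}^{k+1}\frac{r_{j-1}-r_j}{\alpha_j}\,w_j^T .$$

The products $Ax_t$ and $Av_t$ involve only terms with $j<t$. By (17), the product $A^Tu_t$ involves only terms with $j\le t$. Thus each query can be answered when it is made, consistently with the final matrix.

Let $x^*=\sum\alpha_jw_j$. Then $|x^*|=1$ and $Ax^*=\mathbf 1$, so $2x^*$ is strictly feasible. For $i\notin Z_k$, the $i$th row of $A$ equals $x^*$. Hence $x^*$ is the solution, and the $i$th coordinate vector is a multiplier. The output differs from $x^*$ by $2^{-1/2}$ in the direction $w_{k+1}$.

Each row of $A$ has squared norm at most $36m^2\sum\alpha_j^{-2}\le72m^4$. So $F(0)=1$ and $\psi\ge-36m^4$ on $Y$. Q.E.D.

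On these problems the Corollary applies with $s=1$, $\kappa=1$ and $\delta=1/4$. It gives $O(\log^2m)$ evaluations for any fixed probability of failure. Theorem 3 also shows that the term $m$ in Theorem 2 is necessary for deterministic methods, up to logarithms. The term $\sqrt\kappa$ is necessary in high dimension even without constraints [17].

Two questions remain open. First, we do not know whether the term $(s^2\kappa)^{1/3}$ is needed. It exceeds both $s$ and $\sqrt\kappa$ only when $\kappa^{1/4}<s<\kappa$. Second, our results count evaluations in exact arithmetic and do not bound running time. Theorem 2 uses integrals of log-concave functions over $Y$, and the Corollary uses sums over a list whose size is exponential in $s$. We do not know whether the evaluation count of the Corollary can be reached with polynomial work.
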